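\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\e{\varepsilon}
\def\g{\gamma}
\def\la{\lambda}
\def\s{\sigma}
\def\dd{{\rm d}}
\def\E{{\mathbb E\,}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}

\title[Decoupling beyond the largest eigenvalue]{Decoupling of Gaussian vectors beyond the largest eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a decoupling inequality for arbitrary Borel functions of a centered Gaussian vector, in which the $L^p$ norms are replaced by iterated norms built on the whole spectral decomposition of the covariance. It sharpens the inequalities of Weber and of Chen, Dafnis and Paouris. We then show that if each $L^p$ norm is maximized over the translates of the function, the admissible exponents are determined, up to a numerical factor, by the \emph{squares} of the correlations. For even unimodal functions, neither the translates nor the factor are needed. For stationary sequences we also find the exact spectral condition under which the Khatri--\v Sid\'ak inequality can be reversed up to a power.
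\end{abstract}

\maketitle

\section{\bf Introduction-Results.}\label{s1}

Consider a centered stationary Gaussian sequence $X=\{X_j,\,j\in\Z\}$ with covariance function $\g(n)=\E X_0X_n$, $\g(0)>0$. Klein, Landau and Shucker \cite{KLS} showed that if $p=\sum_{n\in\Z}|\g(n)|/\g(0)$ is finite, then
\begin{equation}\label{kls}
\E\prod_{j\in J}|f_j(X_j)|\ \le\ \prod_{j\in J}\|f_j(X_0)\|_p
\end{equation}
for all finite sets $J$ and all Borel functions $f_j$. With the Khatri--\v Sid\'ak inequality \cite{S}, which is the lower bound below and holds for every centered Gaussian vector, this gives
\begin{equation}\label{ks}
\prod_{j\in J}\P\{|X_j|\le x_j\}\ \le\ \P\{|X_j|\le x_j,\ j\in J\}\ \le\ \prod_{j\in J}\P\{|X_j|\le x_j\}^{1/p}.
\end{equation}

Weber \cite{W} asked what remains of \eqref{kls} when the series diverges, or without stationarity. His main theorem concerns a centered Gaussian vector $X=\{X_i,\,1\le i\le n\}$ with variances $\s_i^2$ and invertible covariance matrix $C$. Put $p(X)=\max_i\sum_j|C_{ij}|/\s_i^2$. Then, for $p\ge 2p(X)$,
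\begin{equation}\label{weber}
\E\prod_{i=1}^n|f_i(X_i)|\ \le\ \frac{2^{\frac n2(1-\frac1p)}\big(\prod_{i}\s_i\big)^{1/p}}{\det(C)^{1/(2p)}}\ \prod_{i=1}^n\|f_i(X_i)\|_p .
\end{equation}
The constant is at least $1$, by Hadamard's inequality. The best result of this form is a version of the Brascamp--Lieb inequality \cite{BL} due to Chen, Dafnis and Paouris \cite[Theorem 1]{CDP}. It allows singular $C$, and states that
\begin{equation}\label{cdp}
C\le \diag(p_i\s_i^2)\qquad\Longrightarrow\qquad \E\prod_{i=1}^n|f_i(X_i)|\ \le\ \prod_{i=1}^n\|f_i(X_i)\|_{p_i}.
\end{equation}
Matrices are compared as quadratic forms. Since $C\le p(X)\diag(\s_i^2)$, this contains \eqref{kls} and \eqref{weber}. Later variants of \eqref{weber} are in \cite{W2,W3}, and continuous versions of \eqref{cdp} are discussed in \cite{LH}.

The test functions $e^{a_ix}$ of \cite[Remark 2]{CDP} show that the condition in \eqref{cdp} is necessary, even if a finite constant is allowed on the right. For a single exponent, the threshold is thus the largest eigenvalue of the correlation matrix. (This also rules out the smaller exponents listed in \cite[Theorem 1.2]{W3}.) In particular \eqref{kls} holds with a finite $p$ exactly when $X$ has a bounded spectral density. To go further for general functions, one has to change the norms on the right-hand side.

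\vskip 3pt
Throughout, $Z$ is a standard Gaussian variable, Gaussian vectors are centered and have positive variances, functions are Borel, and $0\cdot\infty=0$. For $g\ge 0$, $q>0$ and $v\ge0$, put
$$T_{q,v}\,g(x)=\big(\E g(x+\sqrt v\,Z)^q\big)^{1/q}.$$

\begin{definition}\label{def}
A \emph{profile} is a convex nonincreasing function $s:[0,\infty)\to[0,\infty)$ with $s(0)>0$ and $s(0)-s(\la)\le\la$. It is \emph{polygonal} if there are $0=\la_0<\dots<\la_m$ such that $s$ is affine and strictly decreasing on each $[\la_{k-1},\la_k]$, and constant on $[\la_m,\infty)$. In that case we set
$$v_k=s(\la_{k-1})-s(\la_k),\qquad q_k=\frac{\la_k-\la_{k-1}}{v_k},\qquad g_k=T_{q_k,v_k}\cdots T_{q_1,v_1}|f|,$$
with $g_0=|f|$, and
$$\|f\|_{[s]}=\begin{cases} g_m(0)&\text{if } s(\la_m)=0,\\ \sup_x g_m(x)&\text{if } s(\la_m)>0.\end{cases}$$
For any other profile, $\|f\|_{[s]}$ is the infimum of $\|f\|_{[\tilde s]}$ over the polygonal profiles $\tilde s\ge s$ with $\tilde s(0)=s(0)$.
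\end{definition}

Note that $1\le q_1\le\dots\le q_m$. Superfluous points $\la_k$ do not affect the value, because $T_{q,v'}T_{q,v}=T_{q,v+v'}$.

The profiles of a Gaussian vector with covariance $C$ are the diagonal entries of the positive part of $C-\la I$:
$$s_i(\la)=\big((C-\la I)_+\big)_{ii},\qquad 1\le i\le n.$$
They are polygonal and vanish for large $\la$. One may take for the $\la_k$ positive eigenvalues of $C$, and then $1/q_k$ is the $i$-th diagonal entry of the spectral projection of $C$ on $[\la_k,\infty)$.

For a stationary sequence, write $\g(n)=\int e^{int}\dd\nu(t)$, and let $\varphi(t)\,\dd t/2\pi$ be the absolutely continuous part of $\nu$. The profile of the sequence is
\begin{equation}\label{prof}
s(\la)=\g(0)-\frac1{2\pi}\int_{-\pi}^{\pi}\min(\varphi(t),\la)\,\dd t .
\end{equation}

\begin{theorem}\label{t1}
{\rm (i)} Let $X=\{X_i,\,1\le i\le n\}$ be a Gaussian vector with profiles $s_1,\dots,s_n$. For all complex-valued functions $f_i$,
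\begin{equation}\label{main}
\E\prod_{i=1}^n|f_i(X_i)|\ \le\ \prod_{i=1}^n\|f_i\|_{[s_i]} .
\end{equation}
{\rm (ii)} Let $X$ be a stationary Gaussian sequence with profile $s$. For all finite $J\subset\Z$ and all complex-valued functions $f_j$,
$$\E\prod_{j\in J}|f_j(X_j)|\ \le\ \prod_{j\in J}\|f_j\|_{[s]} .$$
\end{theorem}

There is no condition on the covariance. For every $C$, \eqref{main} is an equality when $f_i(x)=e^{-x^2/2}$; see Section \ref{s5} for this and other cases of equality. The coordinates may be rescaled before the theorem is applied, and this gives the comparison with \eqref{cdp}, hence with \eqref{weber}.

\begin{corollary}\label{c1}
Assume that $C\le\diag(p_i\s_i^2)$. Let $s_i$ be the profiles of the vector $Y_i=X_i/(\s_i\sqrt{p_i})$, and let $\tilde f_i(y)=f_i(\s_i\sqrt{p_i}\,y)$. Then
$$\E\prod_{i=1}^n|f_i(X_i)|\le\prod_{i=1}^n\|\tilde f_i\|_{[s_i]},\qquad\text{and}\qquad \|\tilde f_i\|_{[s_i]}\le\|f_i(X_i)\|_{p_i}\quad\text{for each } i.$$
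If $\|f_i(X_i)\|_{p_i}<\infty$, the last inequality is strict unless $|f_i(x)|=ae^{bx}$ almost everywhere for some $a,b$, or $s_i$ is affine on $[0,1]$. All the $s_i$ are affine on $[0,1]$ only if the covariance of $Y$ is a projection.
\end{corollary}

Our second theorem returns to ordinary $L^p$ norms. It shows that, up to a numerical factor in the exponents, translation of the functions is the only obstacle to replacing the correlations by their squares. A function is called \emph{even unimodal} if it is nonnegative, even, and nonincreasing on $[0,\infty)$.

\begin{theorem}\label{t2}
There is a numerical constant $A$ with the following property. Let $X=\{X_i,\,1\le i\le n\}$ be a Gaussian vector, let $S$ be the matrix with entries
$$S_{ij}=\frac{(\E X_iX_j)^2}{\s_i^2\s_j^2},$$
and let $p_1,\dots,p_n>0$.

{\rm (i)} If $S\le\diag(p_i)$, then for all complex-valued functions $f_i$,
\begin{equation}\label{square}
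\E\prod_{i=1}^n|f_i(X_i)|\ \le\ \prod_{i=1}^n\ \sup_{z\in\R}\|f_i(X_i+z)\|_{Ap_i}.
\end{equation}

{\rm (ii)} The inequality
\begin{equation}\label{unimodal}
\E\prod_{i=1}^nf_i(X_i)\ \le\ \prod_{i=1}^n\|f_i(X_i)\|_{p_i}
\end{equation}
holds for all even unimodal functions $f_i$ if and only if $S\le\diag(p_i)$.
\end{theorem}

The choice $p_i=\sum_jS_{ij}$ is always admissible. For even unimodal functions the supremum in \eqref{square} is attained at $z=0$, so (ii) shows that the exponents in (i) are optimal up to the factor $A$. We do not know whether $A=1$ is possible. For stationary sequences, absolute summability of the covariance is now replaced by square summability, the condition of the Breuer--Major theorem \cite{BM} for Hermite rank two.

\begin{corollary}\label{c2}
Let $X$ be a stationary Gaussian sequence and $p_2(X)=\sum_{n\in\Z}\g(n)^2/\g(0)^2$. There is a finite $p$ such that
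$$\E\prod_{j\in J}|f_j(X_j)|\ \le\ \prod_{j\in J}\ \sup_{z\in\R}\|f_j(X_0+z)\|_p$$
for all finite $J$ and all functions $f_j$ if and only if $p_2(X)<\infty$. The least such $p$ lies between $p_2(X)$ and $Ap_2(X)$. The least $p$ for which \eqref{kls} holds for all $J$ and all even unimodal functions is exactly $p_2(X)$.
\end{corollary}

The estimate \eqref{ks} survives under a much weaker condition, which we can identify.

\begin{theorem}\label{t3}
Let $X$ be a stationary Gaussian sequence with unit variance and profile $s$. Let $p^*\in[1,\infty]$ be the least $p$ such that \eqref{ks} holds for all finite $J$ and all $x_j>0$, and let
$$K=\sup_{\la\ge1}\ s(\la)\log\la .$$
Then $p^*<\infty$ if and only if $K<\infty$. More precisely,
$$c_1(1+K)\ \le\ \log(2p^*)\ \le\ c_2(1+K),$$
where $c_1,c_2$ are positive numerical constants.
\end{theorem}

In particular, \eqref{ks} holds with a finite $p$ as soon as $X$ has a spectral density with $\int\varphi\log_+\varphi<\infty$. The closest result known to us is due to Feldheim, Feldheim and Mukherjee \cite[Theorem 2]{FFM}: at a fixed level $x$, $\P\{\max_{1\le j\le n}|X_j|\le x\}$ decays exponentially if and only if $\varphi$ is not almost everywhere zero. Theorem \ref{t3} decides when the rate is comparable to the independent one uniformly in $x$.

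\vskip 3pt
Let us indicate what is borrowed. Theorem \ref{t1} is obtained by cutting the covariance into spectral layers and applying \eqref{cdp} to each of them. Successive integration of independent pieces of a Gaussian field is standard in renormalization \cite{BBD}, and it is used, with equal pieces, in the first proof in \cite{CDP}. The operators $T_{q,v}$ are those of the Parisi recursion in spin glass theory \cite{Gu}. The main work is the proof of Theorem \ref{t2}(i). Part (ii) rests on a logarithmic Sobolev inequality with half the usual constant, which Aishwarya and Rotem \cite{AR} obtained for even strongly log-concave measures. For Brascamp--Lieb inequalities restricted to centered log-concave functions, see \cite{MNT}; no log-concavity is assumed here.

\section{\bf Proof of Theorem \ref{t1}.}\label{s2}

The quantity $T_{q,v}g$ is nondecreasing in $g$ and in $q$, and is at most $\sup g$. Let $U_tG(x)=\E G(e^{-t}x+\sqrt{1-e^{-2t}}\,Z)$ be the Ornstein--Uhlenbeck semigroup. We recall Nelson's theorem \cite{N} and its cases of equality \cite{C,Le}.

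\begin{proposition}\label{nelson}
For $G\ge0$, $t>0$ and $1\le r<\infty$, one has $\|U_tG(Z)\|_r\le\|G(Z)\|_{1+e^{-2t}(r-1)}$. If $r>1$ and both sides are finite and equal, then $G(x)=ae^{bx}$ almost everywhere.
\end{proposition}

Let $0<q\le q'$ and $v,v'>0$. With $G(y)=g(x+\sqrt{v+v'}\,y)^q$ and $e^{-2t}=v'/(v+v')$, we have
\begin{equation}\label{ou}
T_{q',v'}T_{q,v}\,g(x)=\|U_tG(Z)\|_{q'/q}^{1/q}.
\end{equation}
Nelson's inequality therefore reads
\begin{equation}\label{merge}
T_{q',v'}T_{q,v}\,g\ \le\ T_{\bar q,\,v+v'}\,g,\qquad \bar q=\frac{qv+q'v'}{v+v'} .
\end{equation}
In other words, the norm does not decrease when two consecutive decreasing sides of a polygonal profile are replaced by their chord.

\begin{lemma}\label{mono}
If $s\le\tilde s$ are profiles with $s(0)=\tilde s(0)$, then $\|f\|_{[s]}\le\|f\|_{[\tilde s]}$.
\end{lemma}

\begin{proof}
By Definition \ref{def} it is enough to treat polygonal profiles. We proceed by successive chords, as in Chacon and Walsh \cite{CW}. Since $\tilde s$ is the maximum of $s$ and of finitely many affine functions, we may assume that $\tilde s=\max(s,l)\ne s$, where $l$ is affine and nonincreasing and $l(0)\le s(0)$. The set $\{l>s\}$ is an interval $(\alpha,\beta)$, and $l(\alpha)=s(\alpha)$.

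If $l$ is constant, passing from $s$ to $\tilde s$ replaces all operations beyond $\alpha$ by a supremum, which does not decrease the value.

Otherwise $\beta<\infty$, and $\tilde s$ is obtained by replacing $s$ on $[\alpha,\beta]$ by its chord. Put $v=s(\alpha)-s(\beta)$. By repeated use of \eqref{merge}, the product of the operators attached to $s$ on this interval is at most $T_{q,v}$, with $q=(\min(\beta,\la_m)-\alpha)/v$. This is at most $T_{(\beta-\alpha)/v,\,v}$, the operator attached to the chord. The remaining operations are the same for both profiles.
\end{proof}

\begin{lemma}\label{layers}
Let $X$ have covariance $C=C_1+\dots+C_m+C'$, where $0\le C_k\le a_kI$ and $C'\ge0$. Put $v_{ik}=(C_k)_{ii}$, and let $X'$ be centered Gaussian with covariance $C'$, zero variances being allowed. For bounded $f_i\ge0$,
$$\E\prod_if_i(X_i)\ \le\ \E\prod_i\big(T_{a_m/v_{im},\,v_{im}}\cdots T_{a_1/v_{i1},\,v_{i1}}f_i\big)(X'_i),$$
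where operators with $v_{ik}=0$ are omitted.
\end{lemma}

\begin{proof}
In law, $X=X^1+\dots+X^m+X'$, with independent summands and $X^k$ of covariance $C_k$. If $v_{ik}=0$, then $X_i^k=0$. The other coordinates of $X^k$ satisfy the condition in \eqref{cdp} with $p_i=a_k/v_{ik}$. So for all $x\in\R^n$ and all bounded $h_i\ge0$,
$$\E\prod_ih_i(x_i+X_i^k)\ \le\ \prod_iT_{a_k/v_{ik},\,v_{ik}}h_i(x_i).$$
The right-hand side is again a product of functions of one variable. Integrate $X^1,\dots,X^m$ in turn.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By monotone convergence we may take the functions bounded and nonnegative.

(i) Let $\la_1<\dots<\la_m$ be the positive eigenvalues of $C$, let $\la_0=0$, and let $\Pi_k$ be the spectral projection of $C$ on $[\la_k,\infty)$. The matrices
$$C_k=(C-\la_{k-1}I)_+-(C-\la_kI)_+=(\la_k-\la_{k-1})\,\Pi_k$$
have sum $C$, and $(C_k)_{ii}=s_i(\la_{k-1})-s_i(\la_k)$. Lemma \ref{layers}, with $a_k=\la_k-\la_{k-1}$ and $C'=0$, gives \eqref{main}.

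(ii) For each $j\in J$ choose a polygonal profile $\tilde s_j\ge s$ with $\tilde s_j(0)=s(0)$. Let $0=\la_0<\dots<\la_m$ include the vertices of all the $\tilde s_j$. Let $\hat s$ agree with $s$ at these points, be affine between them, and be constant after $\la_m$. Then $\hat s$ is a polygonal profile, and $\hat s\le\tilde s_j$ for all $j$.

Let $C_k$ be the covariance matrix, indexed by $J$, associated with the spectral density $\min(\varphi,\la_k)-\min(\varphi,\la_{k-1})$. Then $0\le C_k\le(\la_k-\la_{k-1})I$, and the diagonal entries of $C_k$ equal $s(\la_{k-1})-s(\la_k)$. What remains of $\nu$ is a positive measure of mass $s(\la_m)$, and it defines $C'$. Apply Lemma \ref{layers}. If $s(\la_m)=0$ then $X'=0$; otherwise bound each factor by its supremum. With Lemma \ref{mono} we get
$$\E\prod_{j\in J}f_j(X_j)\le\prod_{j\in J}\|f_j\|_{[\hat s]}\le\prod_{j\in J}\|f_j\|_{[\tilde s_j]} .$$
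It remains to take the infimum over the $\tilde s_j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
The first inequality is \eqref{main} for $Y$. The covariance of $Y$ is at most $I$, so $s_i(1)=0$, while $s_i(0)=1/p_i$. By convexity $s_i(\la)\le(1-\la)_+/p_i$. The norm attached to the latter profile is $T_{p_i,1/p_i}|\tilde f_i|(0)=\|f_i(X_i)\|_{p_i}$, and Lemma \ref{mono} gives the second inequality.

If $s_i$ is not affine on $[0,1]$, it lies strictly below its chord on $(0,1)$. Choose $\alpha\in(0,1)$ with $s_i(\alpha)>0$, and interpolate $s_i$ at $0,\alpha,1$. This gives a majorant of $s_i$ with two sides and exponents $q<p_i<q'$. By Proposition \ref{nelson}, \eqref{merge} is strict at $x=0$ for these two sides, unless $|f_i|$ has the stated form. Finally, $\sum_is_i(\la)$ is affine on $[0,1]$ only if the covariance of $Y$ has no eigenvalue in $(0,1)$.
\end{proof}

\section{\bf Proof of Theorem \ref{t2}.}\label{s3}

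Theorem \ref{t1} will reduce the matter to the following statement in one variable.

\begin{proposition}\label{oned}
There is a numerical constant $A$ with the following property. Let $s$ be a polygonal profile which vanishes for large $\la$, and put
$$\s^2=s(0),\qquad p=\frac2{\s^4}\int_0^\infty s(\la)\,\dd\la .$$
Then {\rm (i)} $\|f\|_{[s]}\le\sup_z\|f(z+\s Z)\|_{Ap}$ for every $f$, and {\rm (ii)} $\|f\|_{[s]}\le\|f(\s Z)\|_p$ for every even unimodal $f$.
\end{proposition}

Replacing $s(\la)$ by $s(\s^2\la)/\s^2$ and $f(x)$ by $f(\s x)$, we may assume that $\s=1$. Put $t_k=s(\la_k)$, so that $1=t_0>\dots>t_m=0$. Let $q(t)$ be the nonincreasing step function equal to $q_k$ on $(t_k,t_{k-1}]$. Then
\begin{equation}\label{pq}
p=\sum_{k=1}^mq_k(t_{k-1}^2-t_k^2)=\int_0^12t\,q(t)\,\dd t .
\end{equation}
We need an elementary lemma.

\begin{lemma}\label{second}
Let $H$ be a bounded $C^2$ function and $b\ge0$. Assume that $H(x)\le be^{x^2/8}$ and $H''(x)\ge-be^{x^2/8}$ for all $x$. Then
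$$\E H(Z)^2\le M_0\big((\E H(Z))^2+b^2\big),$$
where $M_0\ge1$ is a numerical constant.
\end{lemma}

\begin{proof}
Let $Q(x)=4be^{x^2/8}$ and $G=H+Q$. Then $G$ is convex and $G\le2Q$. Hence
$$N:=\E|G(Z)|=2\,\E G_+(Z)-\E G(Z)\le4\,\E Q(Z)+|\E H(Z)| .$$
There are points $x_1\in[-3,-2]$ and $x_2\in[-1,0]$ at which $|G|\le c'N$, with $c'$ numerical. For $x\ge0$, $G(x)$ lies above the line through the corresponding two points of its graph, so $G(x)\ge-3c'N(1+|x|)$. By symmetry the same bound holds for $x\le0$. Thus $|H(x)|\le Q(x)+3c'N(1+|x|)$. Since $\E e^{Z^2/4}<\infty$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{oned}{\rm (i)}]
Write $P_vg(x)=\E g(x+\sqrt v\,Z)$, and let $k_v$ be the density of $\sqrt v\,Z$. Fix a numerical constant $L\ge1$ such that $|k_{3/4}''|\le\frac L8\,k_{5/4}$ on $\R$, and put
$$c=\frac1{8L},\quad M=M_0L^2,\quad\eta=\frac1{2M},\quad M'=M(1+16L^2),\quad\delta=\frac1{8M'},\quad A=\frac2\delta .$$
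By monotone convergence, and by adding a small constant to $|f|$, we may assume that $f$ lies between two positive constants. All functions below, once convolved with a Gaussian density, are then smooth with bounded derivatives. We normalize $f$ so that $\sup_z\|f(z+Z)\|_{Ap}=1$, and we have to prove that $\|f\|_{[s]}\le1$.

\vskip 3pt
\noindent\emph{Step 1. Reformulation.} Let $b=p/\delta$ and $F=f^b$. Then $P_1F^2\le1$ on $\R$. Since $(T_{q,v}g)^b=T_{q/b,v}(g^b)$, the number $\|f\|_{[s]}^b$ is the iterated norm of $F$ with exponents $\tilde q(t)=q(t)/b$. By \eqref{pq}, $\int_0^12t\,\tilde q(t)\,\dd t=\delta$.

Put $r_j=(1+\eta)^j$ for $j\ge0$, and $d_j=r_j-r_{j-1}=\eta r_{j-1}$ for $j\ge1$. We replace $\tilde q(t)$ by the least $r_j\ge\tilde q(t)$, denoted $r(t)$; this can only increase the iterated norm. For $j\ge1$, let $\tau_j$ be the length of the interval $\{t:\tilde q(t)>r_{j-1}\}$. Then $\tau_1\le\sqrt\delta\le1/8$. Since $r-1\le2\tilde q$,
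\begin{equation}\label{budget}
\sum_{j\ge1}d_j\tau_j^2=\int_0^12t\,(r(t)-1)\,\dd t\le2\delta .
\end{equation}
Put $\tau_0=1/4$, and let $J$ be the last index with $\tau_J>0$. Thus $r=1$ on $(\tau_0,1)$, and $r=r_j$ on the possibly empty interval $(\tau_{j+1},\tau_j)$, for $0\le j\le J$.

Let $\psi=F-1$. Define recursively
$$u_0=P_{3/4}\psi,\qquad u_j^t=P_{\tau_j-t}\,u_j\quad(0\le t\le\tau_j),\qquad u_{j+1}=\chi_{j+1}\big(u_j^{\tau_{j+1}}\big),$$
where the superscript $t$ is a time index and
$$\chi_{j+1}(x)=\frac{(1+r_jx)^{1+\eta}-1}{r_{j+1}},\qquad x>-1/r_j .$$
Then $(1+r_ju_j)^{1/r_j}$ is the function obtained from $F$ by the operators attached to $(\tau_j,1)$. So it suffices to prove that
\begin{equation}\label{goal}
u_J^0\le0 .
\end{equation}
The function $\chi_j$ is convex and increasing, and vanishes at $0$. From $(1+y)^\eta\le1+\eta y$ we get
\begin{equation}\label{chi}
0\le\chi_j'(x)\le1+d_jx_+,\qquad\chi_j(x)\le x+d_jx^2 .
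\end{equation}

\vskip 3pt
\noindent\emph{Step 2. The induction hypothesis.} Put $\e(y)=\big(P_1(\psi^2)(y)\big)^{1/2}$, a continuous function of $y$. The condition $P_1F^2\le1$ reads
\begin{equation}\label{start}
P_1\psi\le-\e^2/2 .
\end{equation}
As $\psi\ge-1$, we have $\e^2\le2$. For $0\le t\le1/4$, define
$$\kappa^t=\tfrac L4\,P_{3/2-t}|\psi|,\qquad\bar\kappa=\tfrac L2\,P_{3/2}|\psi| .$$
Then $P_v\kappa^t=\kappa^{t-v}$ for $0\le v\le t$, and $\kappa^t\le\bar\kappa$. Since $\int k_{3/2}(z-x)^2k_1(z)^{-1}\dd z=\frac2{\sqrt3}e^{2x^2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{local}
\bar\kappa(y+x)\le L\,\e(y)\,e^{x^2},\qquad x,y\in\R .
\end{equation}
Set
$$\theta_j=\frac12\prod_{i=1}^j\Big(1+\frac{L^2}4d_i\tau_i^2\Big),\qquad\beta_j=\frac12-M'\sum_{i=1}^jd_i\tau_i^2 .$$
By \eqref{budget}, $\theta_j\le1$ and $1/4\le\beta_j\le1/2$. We shall prove, for $0\le j\le J$, that
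\begin{itemize}
\item[(a$_j$)] $u_j''\ge-\theta_j\kappa^{\tau_j}$ on $\R$;
\item[(b$_j$)] $u_j^0(y)\le-\beta_j\,\e(y)^2$ whenever $c\,\e(y)\le\tau_j$;
\item[(c$_j$)] $u_j(y)\le0$ whenever $c\,\e(y)\ge\tau_j$.
\end{itemize}
The idea is that, at a point $y$, the margin in \eqref{start} absorbs the nonlinear terms as long as the remaining variance exceeds $c\,\e(y)$. After that, the sign is kept by the maximum principle.

Property (a$_0$) follows from the choice of $L$, and (b$_0$) from \eqref{start}. Property (c$_0$) is void, because $c\sqrt2<1/4$.

\vskip 3pt
\noindent\emph{Step 3. Upper bounds.} Assume (a$_j$), (b$_j$), (c$_j$), and let $0\le t\le\tau_j$. By (a$_j$),
\begin{equation}\label{semi}
(u_j^t)''\ge-\theta_j\kappa^t\ge-\bar\kappa .
\end{equation}
Hence $\partial_tu_j^t=-\frac12(u_j^t)''\le\bar\kappa/2$. By (b$_j$) and \eqref{local},
\begin{equation}\label{outside}
u_j^t(y)\le-\frac{\e(y)^2}4+\frac t2\,\bar\kappa(y)\le-\frac{\e(y)^2}4+\frac{Lt}2\,\e(y)\qquad\text{if } c\,\e(y)\le\tau_j .
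\end{equation}
In particular $u_j^t(y)\le0$ on the curve $t=c\,\e(y)$.

We claim that $u_j^t(y)\le0$ whenever $t\le c\,\e(y)$. Let $(B_w)_{w\ge t}$ be a Brownian motion with $B_t=y$. The process $u_j^w(B_w)$, $t\le w\le\tau_j$, is a bounded continuous martingale. Stop it at the first $w$ for which $w=c\,\e(B_w)$, or at $\tau_j$ if there is none. In the first case the stopped value is nonpositive by \eqref{outside}. In the second case $c\,\e(B_{\tau_j})>\tau_j$, and it is nonpositive by (c$_j$). Optional stopping proves the claim.

Combining the claim with \eqref{outside}, which applies when $t>c\,\e(y)$, we obtain on the whole line
\begin{equation}\label{upper}
u_j^t\le\frac t2\,\bar\kappa\qquad\text{and}\qquad u_j^t\le\frac{L^2t^2}4 .
\end{equation}
For $j=J$ and $t=0$ this is \eqref{goal}. It only remains to carry out the induction.

\vskip 3pt
\noindent\emph{Step 4. From $j$ to $j+1$.} Let $j<J$, and write $t=\tau_{j+1}$, $d=d_{j+1}$, $h=u_j^t$. Then $u_{j+1}=\chi_{j+1}(h)$. Property (c$_{j+1}$) follows from the claim in Step 3, since $\chi_{j+1}$ preserves signs. By convexity of $\chi_{j+1}$ and by \eqref{chi}, \eqref{semi} and \eqref{upper},
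$$u_{j+1}''\ge\chi_{j+1}'(h)\,h''\ge-\Big(1+\frac{L^2}4\,d\,t^2\Big)\theta_j\kappa^t,$$
which is (a$_{j+1}$).

Now fix $y$ such that $\e=\e(y)$ satisfies $c\,\e\le t$. Put $H(x)=h(y+\sqrt t\,x)$ and $a=\E H(Z)=u_j^0(y)$. Since $t\le1/8$, the bounds \eqref{local}, \eqref{semi} and \eqref{upper} show that Lemma \ref{second} applies, with $Lt\e$ in the role of $b$. By \eqref{chi},
$$u_{j+1}^0(y)=\E\chi_{j+1}(H(Z))\le a+d\,\E H(Z)^2\le a+Md\,(a^2+t^2\e^2).$$
We have $-1/r_j\le a\le-\beta_j\e^2$. The map $a\mapsto a+Mda^2$ is nondecreasing on $[-1/r_j,0]$, because $2Md=r_j$. Using $\beta_j\le1/2$ and $\e\le8Lt$, we conclude that
$$u_{j+1}^0(y)\le-\beta_j\e^2+Md\Big(\frac{\e^4}4+t^2\e^2\Big)\le-\big(\beta_j-M'd\,t^2\big)\e^2=-\beta_{j+1}\e^2 .$$
This is (b$_{j+1}$), and the proof is complete.
\end{proof}

We turn to even unimodal functions. This class is preserved by positive powers and by Gaussian convolution, as one checks on indicators of symmetric intervals. Hence it is preserved by $T_{q,v}$ and by $U_t$.

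\begin{lemma}\label{hyper}
If $G$ is even unimodal, $t>0$ and $r\ge1$, then $\|U_tG(Z)\|_r\le\|G(Z)\|_{1+e^{-4t}(r-1)}$.
\end{lemma}

\begin{proof}
In this proof, functions under $\E$ or in a norm are evaluated at $Z$. Let $\mathcal U$ be the class of smooth even unimodal functions which lie between two positive constants and have bounded derivatives of all orders. It is stable under $U_t$ and under positive powers. By truncating, adding a constant and applying $U_w$ with $w\to0$, we may assume that $G\in\mathcal U$.

For $h\in\mathcal U$, put $\Ent(h)=\E h\log h-\E h\log\E h$ and $I(h)=\E u^2h$, where $u=h'/h$. As $u$ is odd, $u(x)=x\,\omega(x)$ with $\omega$ smooth. Gaussian integration by parts gives
$$\E Z(\omega^2)'h=\E\omega^2(Z^2h-h-Zh').$$
Since $xh'(x)\le0$, it follows that
$$\E(u')^2h=\E Z^2(\omega')^2h+\E u^2h-\E\omega^2Zh'\ \ge\ I(h).$$
The Bakry--\'Emery identity \cite[Section 5.7]{BGL} states that the derivative of $I(U_wh)$ at $w=0$ is $-2\,\E(u^2+(u')^2)h$, which is thus at most $-4I(h)$. By stability of $\mathcal U$, $I(U_wh)\le e^{-4w}I(h)$ for all $w\ge 0$. Therefore
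\begin{equation}\label{lsi}
\Ent(h)=\int_0^\infty I(U_wh)\,\dd w\le\frac14I(h).
\end{equation}
We finish by the argument of Gross \cite{Gr}. Let $\rho(w)=1+(r-1)e^{4(w-t)}$ and $h=(U_wG)^{\rho(w)}$. Then
$$\frac{\dd}{\dd w}\log\|U_wG\|_{\rho(w)}=\frac{\rho'\Ent(h)-(\rho-1)I(h)}{\rho^2\,\E h}.$$
As $\rho'=4(\rho-1)$, this is nonpositive by \eqref{lsi}. Compare $w=0$ and $w=t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{oned}{\rm (ii)}]
By \eqref{ou} and Lemma \ref{hyper}, for $q\le q'$ and even unimodal $g$,
\begin{equation}\label{merge2}
T_{q',v'}T_{q,v}\,g(0)\le T_{\hat q,\,v+v'}\,g(0),\qquad\hat q=q+(q'-q)\Big(\frac{v'}{v+v'}\Big)^2 .
\end{equation}
Define $\hat q_k$ by $\hat q_kt_{k-1}^2=\sum_{l\ge k}q_l(t_{l-1}^2-t_l^2)$. Then $\hat q_k\ge q_k$, and
$$\hat q_k=q_k+(\hat q_{k+1}-q_k)\,t_k^2/t_{k-1}^2\qquad(k<m).$$
The functions $g_k$ of Definition \ref{def} are even unimodal. So \eqref{merge2} gives, successively for $k=m,\dots,1$,
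$$\|f\|_{[s]}\le T_{\hat q_k,\,t_{k-1}}\,g_{k-1}(0).$$
Finally $\hat q_1=p$ by \eqref{pq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We may assume that all $\s_i=1$. Let $D=\diag(p_i)$ and suppose that $S\le D$. The symmetric matrix $D^{-1/2}SD^{-1/2}$ has nonnegative entries and largest eigenvalue at most $1$. The Perron--Frobenius theorem, applied to each of its irreducible blocks, provides numbers $w_i>0$ such that
$$\sum_jS_{ij}w_j\le p_iw_i,\qquad1\le i\le n.$$
Let $\Gamma$ be the covariance and $s_i$ the profiles of the vector $Y_i=\sqrt{w_i}\,X_i$. Since $2\int_0^\infty(\Gamma-\la I)_+\,\dd\la=\Gamma^2$,
$$\frac2{s_i(0)^2}\int_0^\infty s_i(\la)\,\dd\la=\frac{(\Gamma^2)_{ii}}{w_i^2}=\frac1{w_i}\sum_jS_{ij}w_j\le p_i .$$
Theorem \ref{t1}, applied to $Y$ and to the functions $f_i(\cdot/\sqrt{w_i})$, and Proposition \ref{oned} now give \eqref{square} and \eqref{unimodal}.

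Conversely, apply \eqref{unimodal} to $f_i(x)=e^{-\theta b_ix^2/2}$, with $b_i\ge0$ and $\theta>0$. We get
$$\log\det\big(I+\theta\diag(b_i)\,C\big)\ge\sum_i\frac1{p_i}\log(1+\theta p_ib_i).$$
As $\theta\to0$, the first order terms agree, and the second order terms give $\sum_{i,j}S_{ij}b_ib_j\le\sum_ip_ib_i^2$. Since $S_{ij}\ge0$, this extends to all real $b_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
The row sums of $S$ are at most $p_2(X)$, so $S\le p_2(X)I$ for every $J$. Conversely, if $S\le pI$ for $J=\{1,\dots,n\}$, then $p\ge\frac1n\sum_{i,j\le n}S_{ij}$, which tends to $p_2(X)$. Apply Theorem \ref{t2}, recalling that for even unimodal functions the supremum over $z$ is attained at $0$.
\end{proof}

\section{\bf Proof of Theorem \ref{t3}.}\label{s4}

For $x>0$, put $\Psi(x)=\P\{|Z|>x\}$ and $\ell(x)=-\log(1-\Psi(x))$. The function $e^{x^2/2}\Psi(x)$ decreases and $xe^{x^2/2}\Psi(x)$ increases. Hence $\Psi(x)\le e^{-x^2/2}$ and
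\begin{equation}\label{tail}
\tau\ \le\ \frac{\Psi(x/\tau)}{\Psi(x)}\,\exp\Big\{\frac{x^2}2(\tau^{-2}-1)\Big\}\ \le\ 1,\qquad0<\tau\le1 .
\end{equation}
By considering $x\to0$ and $x\to\infty$, we also find a numerical $c_0\in(0,1)$ such that
\begin{equation}\label{c0}
\ell(\sqrt2\,x)\ge c_0e^{-x^2/2}\ell(x),\qquad\ell(x)\ge c_0e^{-x^2},\qquad x>0 .
\end{equation}

\vskip 3pt
\noindent\emph{The upper bound.} Assume that $N=1+K$ is finite, and let $f$ be the indicator of $[-x,x]$. By Theorem \ref{t1}(ii), it suffices to show that
\begin{equation}\label{aim}
-\log\|f\|_{[s]}\ge\frac{c_0}{10}\,e^{-18N}\ell(x).
\end{equation}
Let $\la_1=e^{2N}$, so that $s(\la_1)\le1/2$. As $f$ is even unimodal, the suprema in Definition \ref{def} are attained at $0$.

Suppose first that $x^2\le32N$. The polygonal profile with vertices $(0,1)$ and $(\la_1,1/2)$, constant afterwards, majorizes $s$. It has $v_1=1/2$ and $q_1=2\la_1$. Thus $-\log\|f\|_{[s]}\ge\ell(\sqrt2\,x)/(2\la_1)$, and \eqref{aim} follows from \eqref{c0}.

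Suppose now that $x^2>32N$. Put $a=e^{x^2/8}\ge\la_1$ and $\delta=8N/x^2\le1/4$, so that $s(\la_1+a)\le\delta$. We add the vertex $(\la_1+a,\delta)$ to the previous profile. The new side has $v_2=1/2-\delta$ and $q_2=a/v_2\in[2a,4a]$. So $r=q_2/q_1$ satisfies $1\le r\le a$, and we again have a polygonal profile above $s$. With $G=(T_{1,v_1}(1-f))(\sqrt{v_2}\,Z)$, we obtain
$$\|f\|_{[s]}^{q_2}\le\E(1-G)^r\le1-r\,\E G+\frac{r^2}2\,\E G^2 .$$
Here $\E G=\beta$, where $\beta=\Psi(x/\sqrt{1-\delta})\le e^{-x^2/2}$. Inequality \eqref{merge}, with $q=1$, $q'=2$ and $\bar q\le3/2$, gives $\E G^2\le\beta^{4/3}$. Since $r\beta^{1/3}\le e^{x^2/8-x^2/6}\le1$, we get $\|f\|_{[s]}^{q_2}\le1-r\beta/2$. By \eqref{tail} and $\Psi(x)\ge\ell(x)/2$,
$$-\log\|f\|_{[s]}\ge\frac\beta{4\la_1}\ge\frac{\sqrt3}{16}\,e^{-2N-16N/3}\,\ell(x),$$
which implies \eqref{aim}.

\vskip 3pt
\noindent\emph{The lower bound.} Assume that $p=p^*$ is finite. Fix $\la>1$ and put $\e=\la^{-1/4}$. We shall shrink a part of $X$ of small rank, and then use the Khatri--\v Sid\'ak inequality. A dilation is combined with that inequality in the same way in \cite[Proposition 2.6]{FFM}.

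The union of $\{\varphi>\la\}$ and of a null set carrying the singular part of $\nu$ has Lebesgue measure at most $2\pi/\la$. Its complement has $\nu$-measure at most $1-s(\la)$. By regularity there is a finite union of arcs $O$, of total length at most $4\pi/\la$, with $\nu(O^c)\le1-s(\la)+\e^2$. Divide $O$ into at most $4\pi n/(\la\e)+\mathcal O(1)$ arcs of length at most $\e/n$. For $1\le j\le n$, the function $e^{ijt}$ is within $\e$ of a constant on each of them. So its squared distance in $L^2(\nu)$ to the span of their indicators is at most $1-s(\la)+2\e^2$.

Transfer these indicators by the isometry $e^{ijt}\mapsto X_j$, and take real and imaginary parts. They span a Gaussian space of dimension $d\le8\pi n/(\la\e)+\mathcal O(1)$. Let $W_j$ be the projection of $X_j$ on it, and $Y_j=X_j-W_j$. Then $W$ is a linear image of a standard Gaussian vector $\xi\in\R^d$ independent of $Y$, and
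$$\E(Y_j+\e W_j)^2\le\tau^2:=1-s(\la)+3\e^2,\qquad 1\le j\le n .$$
The density of $\e\xi$ is at most $\e^{-d}$ times that of $\xi$. Hence, for every $x>0$,
$$e^{-n\ell(x)/p}\ge\P\Big\{\max_{1\le j\le n}|X_j|\le x\Big\}\ge\e^d\,\P\Big\{\max_{1\le j\le n}|Y_j+\e W_j|\le x\Big\}\ge\e^de^{-n\ell(x/\tau)} .$$
Letting $n\to\infty$, we find
$$\frac{\ell(x)}p\le\frac{8\pi}{\la\e}\log\frac1\e+\ell(x/\tau)\le\frac{10}{\sqrt\la}+\ell(x/\tau).$$
Choose $x$ with $\ell(x)=20p/\sqrt\la$. Then $\ell(x/\tau)\ge\ell(x)/(2p)$. If $\tau\le1$, convexity of $-\log(1-u)$ gives $\ell(x/\tau)/\ell(x)\le\Psi(x/\tau)/\Psi(x)$, and \eqref{tail} yields
$$s(\la)-3\la^{-1/2}=1-\tau^2\le\frac{2\log(2p)}{x^2}.$$
This is also true if $\tau>1$.

If $\la\ge(20p/c_0)^4$, then $\ell(x)\le c_0\la^{-1/4}$, so $x^2\ge\frac14\log\la$ by \eqref{c0}. In that case $s(\la)\log\la\le3+8\log(2p)$. For smaller $\la$, $s(\la)\log\la\le4\log(20p/c_0)$. As $p\ge1$, we conclude that $1+K$ is at most a numerical multiple of $\log(2p)$. \qed

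\section{\bf Examples.}\label{s5}

\subsection{Gaussian functions}
Let $f(x)=e^{-x^2/2}$. A direct computation gives
$$T_{q,v}\,e^{-\frac{x^2}{2(1+\la)}}=\Big(\frac{1+\la}{1+\la+qv}\Big)^{\frac1{2q}}\,e^{-\frac{x^2}{2(1+\la+qv)}} .$$
Hence $\log\|f\|_{[s_i]}=\frac12\int_0^\infty s_i'(\la)(1+\la)^{-1}\dd\la$. Now $-\sum_is_i'(\la)$ is the number of eigenvalues of $C$ greater than $\la$. Therefore
$$\prod_{i=1}^n\|f\|_{[s_i]}=\det(I+C)^{-1/2}=\E\prod_{i=1}^nf(X_i).$$
So \eqref{main} is an equality for every covariance. After rescaling the coordinates, the same is true for the functions $e^{-b_ix^2/2}$ with arbitrary $b_i>0$.

\subsection{Nested blocks}
Let $b_1<\dots<b_m=n$ be positive integers, each dividing the next, and let $v_k>0$. With independent standard Gaussian variables $Z_{k,l}$, put
$$X_i=\sum_{k=1}^m\sqrt{v_k}\,Z_{k,\lceil i/b_k\rceil},\qquad1\le i\le n.$$
Then $C=\sum_kb_kv_k\Pi_k$, where $\Pi_k$ averages over consecutive blocks of length $b_k$. These projections decrease and have diagonal entries $1/b_k$. So all coordinates have the same profile $s$, with variances $v_k$ and exponents $q_k=b_k$. Integrating the $Z_{1,l}$, then the $Z_{2,l}$, and so on, we find that $\E\prod_i|f(X_i)|=\|f\|_{[s]}^n$ for every function $f$.

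\subsection{Moving averages}
Let $X_k=\sum_{m\ne0}|m|^{-r}\xi_{k-m}$, where $r>1/2$ and the $\xi_j$ are independent standard Gaussian variables. The case $r=1$ is the first example of \cite{W}, where the exponent for $n$ consecutive variables is of order $(\log n)^2$. The spectral density is $4\log^2|2\sin(t/2)|$. It is unbounded, so \eqref{cdp} gives no exponent independent of $n$ either. The mean values of $\log^2|2\sin(t/2)|$ and $\log^4|2\sin(t/2)|$ are the classical numbers $\pi^2/12$ and $19\pi^4/240$. By Parseval's identity,
$$p_2(X)=\frac{19\pi^4/240}{(\pi^2/12)^2}=\frac{57}5 .$$
Thus Corollary \ref{c2} applies, and \eqref{ks} holds with $p=57/5$ for all $J$.

For $1/2<r<1$, the density is of order $|t|^{2r-2}$ near $0$ and is bounded elsewhere. So $p_2(X)$ is finite exactly when $r>3/4$, while Theorem \ref{t3} gives \eqref{ks} with a finite $p$ for all $r>1/2$.

\subsection{Functions without symmetry}
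Let $X$ be stationary with $p_2(X)<\infty$, and let $p=Ap_2(X)$. If the $f_j$ have period $1$, Poisson's summation formula and Corollary \ref{c2} give
$$\E\prod_{j\in J}|f_j(X_j)|\le\prod_{j\in J}\Big(\vartheta\int_0^1|f_j(x)|^p\,\dd x\Big)^{1/p},\qquad\vartheta=\sum_{k\in\Z}e^{-2\pi^2k^2\g(0)} .$$
Next let $g$ be any real function with $|g|\le1$, and let $\mu=\sup_z\E g(X_0+z)$. By Hoeffding's lemma, $\|e^{\theta g(X_0+z)}\|_p\le e^{\theta\mu+p\theta^2/2}$ for $\theta\ge0$ and all $z$. Corollary \ref{c2} and Markov's inequality then give
$$\P\Big\{\sum_{j=1}^ng(X_j)\ge n\mu+x\sqrt n\Big\}\le e^{-x^2/(2p)},\qquad n\ge1,\ x\ge0,$$
whether or not the spectral density is bounded.

\end{document}
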